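\documentclass[11pt]{article}

\usepackage[margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Nil}{\mathit{nil}}
\newcommand{\Cons}{\mathit{cons}}
\newcommand{\IND}[1]{{#1}\text{-}\mathrm{IND}}
\newcommand{\Open}{\mathrm{Open}}
\newcommand{\List}{\mathrm{List}}
\newcommand{\Seq}{\mathrm{Seq}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\True}{\mathrm{Th}_{\forall_2}(\Sigma^*)}
\newcommand{\eps}{\varepsilon}

\title{The induction hierarchy for lists with concatenation}
\author{Claude}
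\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how the strength of structural induction for lists with concatenation depends on the quantifier alternation of the induction formulas. Parameters are allowed, and there are at least two list elements. For $n\geq 1$, the schemata of $\exists_{n+1}$ and $\forall_{n+1}$ induction are equivalent, and their countable models are exactly the structures of lists coded in countable models of the fragment $I\Sigma_n$ of Peano arithmetic. These levels are finitely axiomatizable and form a strict hierarchy. The first level behaves differently: $\exists_1$ and $\forall_1$ induction are incomparable, and neither is finitely axiomatizable over the other, even if all true $\forall_2$ sentences are available as lemmas. This answers questions of Hetzl and Vierling.
\end{abstract}

\section{Introduction}

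An automated inductive theorem prover has to choose its induction formulas, and in practice it draws them from a small syntactic class. One can therefore bound what a method can prove by identifying that class and studying the corresponding theory of induction. Hetzl and Vierling have developed this approach for the natural numbers \cite{HV22,HV23}. There it can rely on the well-understood hierarchy of fragments of Peano arithmetic: for $n\geq1$, the schemata of $\Sigma_n$ and $\Pi_n$ induction are equivalent, finitely axiomatizable, and strictly weaker than $\Sigma_{n+1}$ induction \cite{PK,HP}.

For lists much less is known. In \cite{HV} Hetzl and Vierling consider the language consisting of $\Nil$, $\Cons$ and concatenation. They separate quantifier-free induction from $\forall_1$ induction, as a first step towards classifying the induction that properties of lists require. They ask how $\exists_1$ and $\forall_1$ induction are related, since each underlies an existing prover \cite{KP,Cr}. They also ask whether theories such as $\forall_1$ induction have finite axiomatizations, like the one Shoenfield found for quantifier-free induction with addition \cite{Sho}. The recent classification of subsystems of open induction by Hetzl and Weiser \cite{HW} concerns the natural numbers, and names the lack of a developed algebraic background theory as an obstacle for lists.

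The connection between concatenation and arithmetic goes back to Quine \cite{Qu}; see also \cite{CFM}. A basic theory of concatenation without induction is mutually interpretable with Robinson arithmetic \cite{Ga,Sv}, and free monoids of finite rank at least two are bi-interpretable with the standard model of arithmetic \cite{KL}. The existential theory of a free monoid is decidable by Makanin's theorem \cite{Ma}, whereas one quantifier alternation yields undecidability \cite{Du,DGHMN}. These results do not determine the strength of restricted induction. For that purpose a coding has to use the least possible number of alternations, and its correctness has to be proved with the restricted schema itself.

In this article we settle the relation between all levels of the hierarchy, for lists over two or more elements. Ordered by logical strength, the induction schemata are
\[
\Open\;<\;\begin{matrix}\exists_1\\ \forall_1\end{matrix}\;<\;\exists_1+\forall_1\;<\;
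\underbrace{\exists_2\equiv\forall_2}_{I\Sigma_1}\;<\;
\underbrace{\exists_3\equiv\forall_3}_{I\Sigma_2}\;<\;\cdots,
\]
where $\exists_1$ and $\forall_1$ induction are incomparable. Exactly the levels from $\exists_2$ onwards are finitely axiomatizable. The assumption on the elements is necessary, because with a single element full induction is Presburger arithmetic.

Section~\ref{sec:prelim} contains the preliminaries. In Section~\ref{sec:high} we prove the first main result, Theorem~\ref{thm:high}. For $n\geq 1$, it identifies the countable models of $\exists_{n+1}$ induction, and those of $\forall_{n+1}$ induction, with the structures of lists coded in countable models of $I\Sigma_n$. Thus a single alternation over concatenation already has exactly the strength of $I\Sigma_1$. The lower bound rests on a coding of sequences whose codes are recognized by a universal formula. The upper bound rests on a proof of Makanin's theorem inside $I\Sigma_1$. In Section~\ref{sec:low} we prove the second main result, Theorem~\ref{thm:low}, which separates $\exists_1$ and $\forall_1$ induction even in the presence of all true $\forall_2$ sentences. For example, $\forall_1$ induction does not prove that a list which occurs in another list has a first occurrence there.

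\section{Preliminaries}\label{sec:prelim}

We first fix notation and recall the facts about arithmetic that we use. We then introduce the theories of lists, and finally an operation on words that is needed for both main results.

\subsection{Formulas and arithmetic}

We use classical many-sorted first-order logic with equality. The class of quantifier-free formulas is denoted by $\Open$, $\exists_0$ or $\forall_0$. An $\exists_{n+1}$ formula consists of a possibly empty string of existential quantifiers, of any sorts, followed by a $\forall_n$ formula. The class $\forall_{n+1}$ is defined dually. We identify logically equivalent formulas.

The theory $I\Sigma_n$ is Robinson arithmetic with induction for $\Sigma_n$ formulas. We use the following facts for $n\geq1$; see \cite[Chapter I]{HP}. The theory $I\Sigma_n$ is finitely axiomatizable and proves $\Pi_n$ induction. Its consistency is a $\Pi_1$ sentence that is provable in $I\Sigma_{n+1}$ but not in $I\Sigma_n$. In $I\Sigma_1$ the primitive recursive functions are $\Sigma_1$-definable and provably total. We fix a primitive recursive coding of finite sequences in which every sequence has exactly one code. We also use Tennenbaum's theorem, in the form that no non-standard model of $I\Sigma_1$ has a computable addition \cite{Mc}.

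\subsection{Induction and lists}

We adopt the setting of \cite{HV}. The language has a sort $\mathsf{i}$ of \emph{elements} and a sort $\mathsf{list}$. Its symbols are $\Nil$, $\Cons$ and the concatenation symbol $\frown$.

\begin{definition}
The axioms of the theory $T_1$ are the universal closures of
\begin{gather*}
\Nil\neq\Cons(x,X),\qquad \Cons(x,X)=\Cons(y,Y)\to x=y\wedge X=Y,\\
\Nil\frown Y=Y,\qquad \Cons(x,X)\frown Y=\Cons(x,X\frown Y).
\end{gather*}
For a class of formulas $\Phi$, the schema $\IND{\Phi}$ consists of the universal closures of
\[
\varphi(\Nil)\wedge\forall X\forall x\,\bigl(\varphi(X)\to\varphi(\Cons(x,X))\bigr)\to\forall X\,\varphi(X),
\]
where $\varphi\in\Phi$ may have further free variables. A \emph{base theory} is a consistent extension $T$ of $T_1$ by sentences that mention only the sort $\mathsf{i}$ and imply that there are at least two elements.
\end{definition}

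For example, a base theory may say that there are at least two, exactly two, or infinitely many elements. Every base theory holds in the standard structure $\Sigma^*$ of finite words over some finite or countably infinite alphabet $\Sigma$.

We write $\eps$ for $\Nil$ and $XY$ for $X\frown Y$. Within a product, an element $x$ stands for $\Cons(x,\Nil)$, so that $\Cons(x,X)=xX$. The prefix relation $X\preceq Y$ is $\exists V\,(Y=XV)$, and the factor relation $X\sqsubseteq Y$ is $\exists U\exists V\,(Y=UXV)$.

\begin{definition}
The theory $B$ extends $T_1$ by the following axioms.
\begin{enumerate}[label=(B\arabic*)]
\item Concatenation is associative, has the neutral element $\eps$, and cancels on both sides.
\item $Xx\neq\eps$, and $Xx=Yy$ implies $x=y$.
\item Every list other than $\eps$ has the form $yY$ and also the form $Zz$.
\item If neither $X\preceq Y$ nor $Y\preceq X$, then $Px\preceq X$ and $Py\preceq Y$ for some $P$ and some $x\neq y$.
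\item The analogue of (B4) for suffixes.
\end{enumerate}
\end{definition}

In a model of $B$ the prefixes of a list are linearly ordered. Hence finitely many factorizations of a list have a common refinement, and we can compare the positions of occurrences as we do for words. Moreover, $B$ proves
\begin{equation}\label{eq:notprefix}
X\not\preceq Y\;\leftrightarrow\;\exists x\,(Yx\preceq X)\vee\exists P\exists x\exists y\,(x\neq y\wedge Px\preceq X\wedge Py\preceq Y).
\end{equation}
So the prefix relation, and likewise the suffix relation, is both existential and universal.

Call an $\exists_1$ formula \emph{basic} if its matrix is a conjunction of literals of the forms
\[
X=YZ,\qquad X=\eps,\qquad X=\Cons(x,\Nil),\qquad x=y,\qquad x\neq y.
\]
In $B$, every $\exists_1$ formula is equivalent to a disjunction of basic formulas. To see this, replace $X\neq Y$ by $X\not\preceq Y\vee Y\not\preceq X$, apply \eqref{eq:notprefix}, and introduce variables for subterms.

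The \emph{mirror image} $M^{\op}$ of a model $M$ of $B$ has the same domains as $M$, but interprets $X\frown Y$ as $YX$ and $\Cons(x,X)$ as $Xx$. It is again a model of $B$. Translating formulas between $M$ and $M^{\op}$ does not change their quantifiers. By \emph{right induction} we mean induction with the step $\varphi(X)\to\varphi(Xx)$.

\begin{lemma}\label{lem:mirror}
Let $n\geq1$.
\begin{enumerate}
\item $T_1+\IND{\forall_n}$ proves right induction for $\exists_n$ formulas.
\item $T_1+\IND{\exists_1}+\IND{\forall_1}$ proves $B$.
\item A model $M$ of $B$ satisfies $\IND{\forall_n}$ if and only if $M^{\op}$ satisfies $\IND{\exists_n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The monoid laws and left cancellation follow by quantifier-free induction. For (i), assume that $\varphi$ satisfies the premises of right induction and fails at $A$. Then
\[
\psi(X):=\forall Y\,(YX=A\to\neg\varphi(Y))
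\]
holds at $\eps$. If $\psi(X)$ and $YxX=A$, then $\neg\varphi(Yx)$ and hence $\neg\varphi(Y)$. Thus $\psi(xX)$. Induction gives $\psi(A)$, and therefore the contradiction $\neg\varphi(\eps)$.

For (ii), right cancellation is derived from $\forall_1$ induction in \cite[Section 4]{HV}. Both parts of (B3) follow by $\exists_1$ induction. Then $Xx\neq\eps$ follows by cases on $X$, and $\forall Y\,(Xx=Yy\to x=y)$ follows by induction on $X$. Written as a disjunction, (B4) is existential, and we prove it by right induction on $X$. The only non-trivial case of the step is $Y=XZ$, where it suffices to distinguish whether $Z$ is empty, begins with $x$, or begins with another element. The mirrored argument derives (B5) from $\IND{\exists_1}$.

The forward direction of (iii) is (i). For the converse, let $\varphi$ be $\forall_n$. In $B$, the formula $\psi$ above is equivalent to the $\exists_n$ formula saying that $X$ is not a suffix of $A$ or $\exists Y\,(YX=A\wedge\neg\varphi(Y))$. So $M^{\op}$ satisfies right induction for $\forall_n$ formulas, which means that $M\models\IND{\forall_n}$.
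\end{proof}

In particular, (i) shows that $\forall_1$ induction proves that every non-empty list has the form $Zz$. This was asked in \cite[Section 4]{HV}.

\subsection{Runs}

Fix a letter $a$ of an alphabet $\Gamma$. A \emph{run} of a word over $\Gamma$ is a maximal non-empty stretch of consecutive letters $a$. If $U$ ends with a run $a^m$ and $V$ begins with a run $a^n$, then we call $(m,n,m+n)$ the \emph{seam} of the product $UV$. Otherwise the product has no seam.

Suppose that $f$ maps the positive integers into a monoid, and that every letter other than $a$ is assigned an image in this monoid. We let $\hat f(U)$ be the result of replacing each run $a^n$ of $U$ by $f(n)$ and each other letter by its image.

\begin{lemma}\label{lem:seam}
We have $\hat f(UV)=\hat f(U)\hat f(V)$ if the product $UV$ has no seam, or if its seam $(m,n,m+n)$ satisfies $f(m+n)=f(m)f(n)$.
\end{lemma}

\begin{proof}
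The runs of $UV$ are those of $U$ and those of $V$, except that the two runs at the seam are merged.
\end{proof}

Thus a fixed system of equations constrains only boundedly many run lengths. Replacing unconstrained factors of a solution is a familiar technique for word equations; see in particular \cite{KMP}.

\section{Induction with quantifier alternation}\label{sec:high}

In this section we describe the models of $\exists_{n+1}$ and $\forall_{n+1}$ induction for $n\geq1$. They arise from models of arithmetic as follows.

\begin{definition}
Let $N\models I\Sigma_1$, and let $\kappa\in N\cup\{\infty\}$ with $\kappa\geq2$. The elements of the structure $\List(N,\kappa)$ are the $i\in N$ with $i<\kappa$. Its lists are the sequences of elements coded in $N$, with the operations $\Nil$, $\Cons$ and $\frown$ computed in $N$.
\end{definition}

This structure is a model of $B$, and reversal is an isomorphism between it and its mirror image.

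\begin{theorem}\label{thm:high}
Let $n\geq1$, and let $M$ be a countable model of $T_1$ with at least two elements. The following are equivalent.
\begin{enumerate}
\item $M\models\IND{\exists_{n+1}}$.
\item $M\models\IND{\forall_{n+1}}$.
\item $M\cong\List(N,\kappa)$ for some $N\models I\Sigma_n$ and some $\kappa$.
\end{enumerate}
\end{theorem}

Sections~\ref{sec:seq} and~\ref{sec:arith} prove that (i) implies (iii). In these two sections $M$ is a model of $T_1+\IND{\exists_2}$, and hence of $B$, and $a,b$ are distinct elements of $M$. The formulas that we construct have $a$ and $b$ as parameters and are otherwise independent of $M$.

\subsection{Sequences of lists}\label{sec:seq}

A \emph{tally} is a list $t$ with $ta=at$. Let $N$ be the set of tallies. A list is a tally if and only if no element other than $a$ occurs in it. One direction follows by induction on $U$ in $UxVa=aUxV\to x=a$. The other follows by induction on $t$ in the existential formula saying that $t$ is a tally or contains an element other than $a$. So $N$ is closed under products and factors. For $t\in N$, induction on $u$ in $ua=au\to ut=tu$ shows that tallies commute.

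For tallies we write $0$, $1$, $+$ and $\leq$ instead of $\eps$, $a$, $\frown$ and $\preceq$. By (B1), (B3) and (B4), $N$ is the non-negative part of a discretely ordered abelian group. Applying list induction to $ta=at\to\varphi(t)$ gives the usual induction over $N$ for $\varphi$, with no increase in quantifier complexity.

Following Quine \cite{Qu}, we separate the entries of a sequence by tallies that are too long to occur in the entries. The difficulty is that ``every index has an entry'' is a $\forall_2$ condition, whereas we need a universal one. We therefore record how the entries are built up, one element at a time. A row $Wbi$ of the record will mean that the part $W$ of entry number $i$ has been built so far. Each row then determines the next up to the choice of one element, and the existence of the next row becomes a statement about prefixes.

A list has at most one decomposition $Wbi$ with $i\in N$. Its \emph{successors} are the list $b(i+1)$ and the lists $xWbi$, where $x$ is any element.

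\begin{definition}
Let $H$ be a list and let $k,m\in N$ with $k\geq1$. For $j\in N$ put $\#_j:=b(k+j)b$. The triple $s=(H,k,m)$ is a \emph{table} with \emph{key} $k$ if the following hold.
\begin{enumerate}[label=(H\arabic*)]
\item $H$ has the prefix $\#_0\,b\,\#_1$ and the suffix $\#_{m+1}$.
\item If $H=P\#_jQ=P'\#_jQ'$, then $P=P'$ and $j\leq m+1$.
\item If $j<m$, $i\in N$ and $H=P\,\#_j\,Wbi\,\#_{j+1}\,Q$, then $V\#_{j+2}\preceq Q$ for some successor $V$ of $Wbi$.
\end{enumerate}
A list $U$ is a \emph{row at $j$} if $\#_jU\#_{j+1}\sqsubseteq H$. A pair $(i,W)$ with $i\in N$ is an \emph{output} if, for some $j$, the list $Wbi$ is a row at $j$ and $b(i+1)$ is a row at $j+1$.
\end{definition}

Being a row and being an output are existential properties. Being a table is a universal property. For (H3) this uses \eqref{eq:notprefix} and the equivalence
\[
\exists x\,(xU\preceq Q)\;\leftrightarrow\;Q\neq\eps\wedge\forall x\forall Q'\,(Q=xQ'\to U\preceq Q').
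\]

By (H2), a table has at most one row at each $j$, and none at $j>m$. By (H1), (H3) and $\exists_1$ induction, it has a row of the form $Wbi$ at each $j\leq m$. For $j<m$, the row at $j+1$ is a successor of the row at $j$. We call the row at $m$ the \emph{last row}. It equals $U$ if and only if $\#_mU\#_{m+1}$ is a suffix of $H$, which is again a universal property.

\begin{lemma}\label{lem:table}
For every tally $k\geq1$ there is a table with key $k$, last row $b$, and no outputs. Furthermore, let $s=(H,k,m)$ be a table with last row $Wbn$, where $n\in N$.
\begin{enumerate}
\item For every $i<n$, the table $s$ has an output of the form $(i,V)$.
\item If $V$ is a successor of $Wbn$ and $k\not\sqsubseteq V$, then $(HV\#_{m+2},k,m+1)$ is a table with last row $V$. Its outputs are those of $s$, together with $(n,W)$ in case $V=b(n+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim is witnessed by $(\#_0\,b\,\#_1,k,0)$.

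For (i), fix $i<n$. Consider the existential statement that $s$ has an output $(i,V)$, or that the row at $j$ has the form $W'bi'$ with $i'\leq i$. It holds for $j=0$. It passes from $j<m$ to $j+1$, since the only way for the final tally to exceed $i$ is a step from $W'bi$ to $b(i+1)$. So it holds for $j=m$, where its second alternative is false.

For (ii), write $H=H_0b$ and consider an occurrence of some $\#_j$ in
\[
HV\#_{m+2}=H_0\,b\,V\,b\,(k+m+2)\,b.
\]
The tally $k+j$ does not contain $b$, so it lies within $H_0$, within $V$, or within $k+m+2$. In the first case the occurrence of $\#_j$ lies in $H$. The second case contradicts $k\not\sqsubseteq V$. In the third case the occurrence is the final $\#_{m+2}$, because $k+j$ has a $b$ on either side. This proves (H2), and (H1) is clear. Consequently the rows are those of $s$, followed by $V$ at $m+1$. Each of them after the first is a successor of the preceding one. Together with (H2), this gives (H3) and the claim about the outputs.
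\end{proof}

Let $\Seq(s,n)$ be the universal formula saying that $n\in N$, that $s$ is a table with last row $bn$, and that $V=V'$ for any outputs $(i,V)$ and $(i,V')$ of $s$. If $\Seq(s,n)$ and $i<n$, then there is exactly one output $(i,V)$, and we write $s_i$ for $V$. Under these assumptions the relation $s_i=V$ is both existential and universal. By Lemma~\ref{lem:table} there is an $s$ with $\Seq(s,0)$.

\begin{proposition}\label{prop:extend}
If $\Seq(s,n)$ and $W$ is a list, then there is an $s'$ such that $\Seq(s',n+1)$, $s'_n=W$, and $s'_i=s_i$ for all $i<n$.
\end{proposition}

\begin{proof}
For every list $X$ there is a tally that is not a factor of $X$. This follows by $\exists_2$ induction, since $t\not\sqsubseteq X$ implies $t+1\not\sqsubseteq xX$. Let $s=(H,k,m)$, and choose a tally $k'>n+1$ with $k'\not\sqsubseteq HW$. Put $W_i:=s_i$ for $i<n$, and $W_n:=W$.

For $i\leq n+1$, call a table \emph{$i$-correct} if its key is $k'$ and each of its outputs $(h,V)$ satisfies $h<i$ and $V=W_h$. This property is universal. We show by $\exists_2$ induction on $i\leq n+1$ that there is an $i$-correct table with last row $bi$. The case $i=0$ is the first claim of Lemma~\ref{lem:table}.

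Suppose that the claim holds for some $i\leq n$. We apply list induction on $X$ to the $\exists_2$ statement
\[
\text{if $X$ is a suffix of $W_i$, then some $i$-correct table has last row $Xbi$.}
\]
The base case is our assumption. The step is Lemma~\ref{lem:table}(ii), which applies because $k'$ is a factor of neither $W_i$ nor $i$. So there is an $i$-correct table with last row $W_ibi$. Appending the row $b(i+1)$ gives an $(i+1)$-correct table.

For $i=n+1$ we obtain the required $s'$.
\end{proof}

\subsection{Arithmetic on tallies}\label{sec:arith}

With sequences at hand we can absorb bounded quantifiers over tallies.

\begin{lemma}\label{lem:bounded}
If $\varphi$ is an $\exists_2$ formula, then $\forall i{<}n\,\varphi(i)$ is equivalent in $M$ to an $\exists_2$ formula, where $i$ and $n$ range over $N$.
\end{lemma}

\begin{proof}
A formula $\exists x\,\theta(x)$ is equivalent to $\exists W\,(W\neq\eps\wedge\forall x\forall W'\,(W=xW'\to\theta(x)))$. So we may assume that $\varphi$ is $\exists W_1\dots\exists W_r\,\theta$ with list variables $W_\nu$ and universal $\theta$. The statement
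\[
\exists s^1\dots\exists s^r\,\Bigl(\bigwedge_{\nu}\Seq(s^\nu,n)\wedge\forall i{<}n\,\forall\vec W\,\Bigl(\bigwedge_\nu s^\nu_i=W_\nu\to\theta\Bigr)\Bigr)
\]
is $\exists_2$ and implies $\forall i{<}n\,\varphi(i)$. Conversely, if $\forall i{<}n\,\varphi(i)$, then Proposition~\ref{prop:extend} and $\exists_2$ induction establish the statement for every $n'\leq n$ in place of $n$.
\end{proof}

Call a relation \emph{$\Delta$} if it has both an $\exists_2$ and a $\forall_2$ definition. The $\Delta$ relations are closed under Boolean operations and under substitution of total functions with $\exists_2$ graphs. By Lemma~\ref{lem:bounded} they are also closed under bounded quantification over $N$.

We define the product $u\cdot v$ of tallies, the length $|X|$ of a list, and its element $X[i]$ at position $i$ by the following $\exists_2$ conditions:
\begin{align*}
u\cdot v=w\ &:\leftrightarrow\ \exists s\,\bigl(\Seq(s,v+1)\wedge s_0=0\wedge s_v=w\wedge\forall i{<}v\;s_{i+1}=s_iu\bigr),\\
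|X|=n\ &:\leftrightarrow\ \exists s\,\bigl(\Seq(s,n+1)\wedge s_0=\eps\wedge s_n=X\wedge\forall i{<}n\,\exists x\;s_{i+1}=xs_i\bigr),\\
X[i]=x\ &:\leftrightarrow\ \exists U\exists V\,\bigl(X=UxV\wedge|U|=i\bigr).
\end{align*}
To make the last function total, we put $X[i]:=a$ for $i\geq|X|$.

\begin{lemma}\label{lem:functions}
These conditions define total functions with the following properties.
\begin{enumerate}
\item $u\cdot v\in N$, $u\cdot0=0$, and $u\cdot(v+1)=u\cdot v+u$.
\item $|\eps|=0$, $|x|=1$, and $|XY|=|X|+|Y|$.
\item $x[0]=x$, $(XY)[i]=X[i]$ for $i<|X|$, and $(XY)[|X|+i]=Y[i]$ for $i<|Y|$.
\item If $|X|=|Y|$ and $X[i]=Y[i]$ for all $i<|X|$, then $X=Y$.
\end{enumerate}
Moreover, if $n\geq 1$ is a natural number and $M\models\IND{\exists_{n+1}}$, then $N\models I\Sigma_n$.
\end{lemma}

\begin{proof}
Values in $N$ for $u\cdot v$ and $|X|$ exist by Proposition~\ref{prop:extend} and $\exists_2$ induction on $v$ and $X$, respectively. Two sequences witnessing a value of $u\cdot v$ agree, by induction on the index. Suppose that $s$ and $s'$ witness $|X|=m$ and $|X|=m'$, where $m\leq m'$. Induction on $j\leq m$ gives $s_{m-j}=s'_{m'-j}$. So $s'_{m'-m}=\eps$, and hence $m=m'$. Extending a witnessing sequence now yields (i) and $|xX|=|X|+1$. Then (ii) follows by induction on $X$.

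For $i<|X|$, a value of $X[i]$ exists by induction on $i$. It is unique, because the prefixes of $X$ are linearly ordered and only $\eps$ has length $0$. Item (iii) follows from (ii), and (iv) follows from (ii) and (B4).

By (i), $N$ is a model of Robinson arithmetic. Every bounded arithmetical formula defines a $\Delta$ relation. In a $\Sigma_n$ formula, express the bounded matrix by its $\exists_2$ or its $\forall_2$ definition, according to whether the last unbounded quantifier is existential or universal. The result is an $\exists_{n+1}$ formula, so induction holds for it.
\end{proof}

It remains to compare the lists of $M$ with the sequences coded in $N$. The elements of $M$ carry no structure, so we number them by their positions in a list. Call $E$ \emph{injective} if $E[i]\neq E[j]$ for all $i<j<|E|$. Say that $E$ \emph{covers} $X$ if $\forall i{<}|X|\,\exists j{<}|E|\;X[i]=E[j]$. Both relations are $\Delta$.

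\begin{lemma}\label{lem:codes}
Let $E$ be injective.
\begin{enumerate}
\item Every list $X$ is covered by an injective list $E'\succeq E$.
\item If no list contains all elements, then for every $m\in N$ there is an injective $E'\succeq E$ with $|E'|\geq m$.
\item The relation ``$\sigma$ has length $|X|$ and $X[i]=E[\sigma_i]$ for all $i<|X|$'' is a bijection between the lists $X$ covered by $E$ and the sequences $\sigma$ coded in $N$ whose entries are below $|E|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Items (i) and (ii) follow by $\exists_2$ induction on $X$ and on $m$. In each step we append at most one new element to $E'$.

The relation in (iii) is $\Delta$, since the primitive recursive functions of $N$ have $\exists_2$ graphs. So $\exists_2$ induction on $X$ gives a code $\sigma$ for every covered list $X$. Given $\sigma$, we obtain a list for its first $j$ entries by $\exists_2$ induction on $j$. The code is unique because $E$ is injective, and the list is unique by Lemma~\ref{lem:functions}(iv).
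\end{proof}

\begin{proposition}\label{prop:iso}
If $M$ is countable, then $M\cong\List(N,\kappa)$ for some $\kappa$.
\end{proposition}

\begin{proof}
If some list contains all elements, then so does an injective list $E$. In this case put $\kappa:=|E|$ and $e(i):=E[i]$ for $i<\kappa$.

Otherwise, enumerate the lists and the tallies of $M$. Lemma~\ref{lem:codes}(i) and (ii) give a chain $E_0\preceq E_1\preceq\cdots$ of injective lists such that every list is covered by some $E_r$ and the lengths $|E_r|$ are unbounded in $N$. Put $\kappa:=\infty$, and put $e(i):=E_r[i]$ for any $r$ with $i<|E_r|$.

In both cases $e$ is a bijection from $\{i\in N\mid i<\kappa\}$ onto the elements of $M$. The entries of a coded sequence are bounded in $N$. So, by Lemma~\ref{lem:codes}(iii), the map $X\mapsto(e^{-1}(X[i]))_{i<|X|}$ is a bijection onto the lists of $\List(N,\kappa)$. It preserves the operations by Lemma~\ref{lem:functions}(ii) and (iii).
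\end{proof}

\subsection{Word equations}

The direct translation of an $\exists_{n+1}$ formula into arithmetic is $\Sigma_{n+1}$. To prove that (iii) implies (i) we have to save one alternation. We do so by bounding the innermost quantifiers, provably in $I\Sigma_1$.

A \emph{system} is a finite sequence of equations between words over letters and variables. Its \emph{size} is the number of equations plus the number of occurrences of letters and variables. The \emph{weight} of a solution $\sigma$ is the sum of the lengths of the words $\sigma(u)$, where $u$ runs through all sides of the equations. A solution of least weight is \emph{minimal}, and $\mu(S)$ denotes the weight of a minimal solution of a solvable system $S$. Erasing the letters that do not occur in $S$ preserves solutions, so a minimal solution uses only letters of $S$.

\begin{proposition}\label{prop:makanin}
There is a primitive recursive function $g$ such that $I\Sigma_1$ proves that every solvable system of size at most $\ell$ has a solution of weight at most $g(\ell)$.
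\end{proposition}

Bounds of this kind are known to be true. Since we need provability in $I\Sigma_1$, we give a full proof. It is a version of Je\.{z}'s recompression argument \cite{Je}, and begins with a special case of the bound on the exponent of periodicity \cite{Ma,KoP}.

\begin{lemma}\label{lem:exponent}
Let $\sigma$ be a minimal solution of a system of size at most $\ell$, let $u$ be a side of one of its equations, and let $a$ be a letter. Then every run of $a$ in $\sigma(u)$ is shorter than $9^{\ell+1}$.
\end{lemma}

\begin{proof}
Evaluating all sides from left to right takes at most $\ell$ binary products. Let $C$ consist of $1$ and the numbers in the seams of these products. Consider the linear equations $y_1=1$ and $y_{m+n}=y_m+y_n$, one for each seam, in the unknowns $(y_n)_{n\in C}$. They are solved by $y_n=n$. Let $y$ be a componentwise minimal solution in natural numbers below this one.

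Put $f(n):=a^{y_n}$ for $n\in C$ and $f(n):=\eps$ otherwise, and let $\hat f$ fix the other letters. By Lemma~\ref{lem:seam}, $X\mapsto\hat f(\sigma(X))$ is a solution, under which each side $u$ has the value $\hat f(\sigma(u))$. No run becomes longer. By minimality of $\sigma$, no run of $\sigma(u)$ becomes shorter. So the runs of $\sigma(u)$ have length at most $t:=\max_n y_n$.

Write the linear equations as $Ay=e$. There are at most $\ell+1$ rows, the absolute values in each row of $A$ sum to at most $3$, and the entries of $e$ are $0$ or $1$. For $0\leq j\leq t$ let $y^{(j)}:=\lfloor jy/t\rfloor$, rounded componentwise. The entries of $Ay^{(j)}$ are integers between $-4$ and $4$. If $t\geq9^{\ell+1}$, then $Ay^{(j)}=Ay^{(j')}$ for some $j<j'$. The vector $z:=y^{(j')}-y^{(j)}$ then satisfies $Az=0$, $z\neq0$ and $0\leq z\leq y$. So $y-z$ contradicts the minimality of $y$.
\end{proof}

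\begin{proof}[Proof of Proposition~\ref{prop:makanin}]
Put $K:=4\ell^2+5\ell$ and $p:=9^{K+2\ell+1}$. Call a system \emph{small} if it has at most $\ell$ equations, at most $\ell$ occurrences of variables, and at most $K$ occurrences of letters. We claim that for every solvable small system $S$ with $\mu(S)>2\ell$ there is a solvable small system $S'$ with
\begin{equation}\label{eq:compress}
\mu(S')<\mu(S)\leq p\cdot\mu(S').
\end{equation}

Let $\sigma$ be a minimal solution of $S$. We delete the variables with empty value, which does not change $\mu(S)$. Let $\lambda$ be the number of occurrences of letters in $S$. We consider pairs $cd$ of letters, where $c=d$ is allowed. An \emph{explicit occurrence} of $cd$ is an occurrence as two adjacent letters of a side $u$. The pair is \emph{crossing} if it occurs in some $\sigma(u)$ in such a way that the value of a variable begins or ends between $c$ and $d$. There are at most $2\ell$ crossing pairs. The letters of $S$ form at most $3\ell$ maximal stretches, so there are at least $\lambda-3\ell$ explicit occurrences of pairs.

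Let $cd$ occur in some $\sigma(u)$, and let $t$ be the number of its explicit occurrences. We \emph{compress} $cd$ as follows. Cut each word $\sigma(u)$ between any two adjacent letters, except between a $c$ and a following $d$. The resulting pieces are single letters, copies of $cd$, or, if $c=d$, runs of $c$. By Lemma~\ref{lem:exponent} their length is at most $p$.

If $cd$ is not crossing, then the value of every occurrence of a variable consists of whole pieces. If $cd$ is crossing, we first arrange for this to hold. Cut each value $\sigma(X)$ by the same rule and write $\sigma(X)=\alpha\xi\beta$, where $\alpha$ is the first part and $\beta$ the last; if there is only one part, let $\xi=\beta=\eps$. Replace $X$ by $\alpha X\beta$, give $X$ the value $\xi$, and delete $X$ if $\xi=\eps$.

Now obtain $S'$ by regarding pieces as letters. The solution $\sigma$ induces a solution of $S'$ of smaller weight. Conversely, expanding the letters in a minimal solution of $S'$, and restoring the words $\alpha$ and $\beta$, gives a solution of $S$ of weight at most $p\cdot\mu(S')$. This proves \eqref{eq:compress}.

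If $cd$ is not crossing, then $S'$ has at most $\lambda$ occurrences of letters. If $cd$ is crossing, it has at most $\lambda+2\ell-t$, since there is no cut inside an $\alpha$, a $\beta$, or an explicit occurrence of $cd$. So if $\lambda\leq K-2\ell$, any pair occurring in some $\sigma(u)$ yields a small system, and there is such a pair because $\mu(S)>2\ell$. If $\lambda>K-2\ell$, then there are more than $4\ell^2$ explicit occurrences of pairs. Either one of them belongs to a pair that is not crossing, or some crossing pair has $t>2\ell$. Compressing that pair yields a small system. The claim is proved.

Up to renaming of letters and variables, the number of small systems is bounded by a number $R$ that is primitive recursive in $\ell$. Start from a solvable system $S$ of size at most $\ell$ and apply the claim repeatedly. Since $\mu$ decreases, no system is repeated up to renaming. So after fewer than $R$ steps we reach a system with $\mu\leq2\ell$. By \eqref{eq:compress}, we have $\mu(S)\leq2\ell p^R=:g(\ell)$.

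Finally, we check that the proof can be carried out in $I\Sigma_1$. Given a system and one solution, a minimal solution is found by bounded search, and so is the vector $y$ in Lemma~\ref{lem:exponent}. Hence the whole sequence of compressed systems and minimal solutions is a primitive recursive function of the given system and solution. The verification uses only induction for primitive recursive predicates and the pigeonhole principle for coded sequences. Both are available in $I\Sigma_1$.
\end{proof}

\begin{lemma}\label{lem:delta}
Let $N\models I\Sigma_1$ and $n\geq1$. In $\List(N,\kappa)$, every $\exists_{n+1}$ formula defines a $\Sigma_n$ relation of $N$, and every $\forall_{n+1}$ formula defines a $\Pi_n$ relation. Here $\kappa$ is a parameter if $\kappa\neq\infty$.
\end{lemma}

\begin{proof}
It suffices to show that a basic formula defines a relation that is both $\Sigma_1$ and $\Pi_1$. Suppose that the formula has $r$ quantifiers over elements, and let $c$ exceed all elements that are arguments or occur in arguments. If there are witnesses, then we can move the witnessing elements below $c+r$ by finitely many transpositions of elements $\geq c$. These are automorphisms that fix the arguments.

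Once the witnessing elements are fixed, the conditions on the witnessing lists form a system. If it is solvable, Proposition~\ref{prop:makanin} provides a solution of bounded weight that uses only letters of the system. Hence all quantifiers can be bounded by a primitive recursive function of the arguments.
\end{proof}

\subsection{The higher levels}

We can now assemble the proof of the first main result.

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Lemma~\ref{lem:functions} and Proposition~\ref{prop:iso} show that (i) implies (iii). If (ii) holds, then $M\models B$ and $M^{\op}\models\IND{\exists_{n+1}}$ by Lemma~\ref{lem:mirror}. So $M^{\op}\cong\List(N,\kappa)$ with $N\models I\Sigma_n$, and reversal gives (iii).

Assume (iii). Let $\varphi$ be an $\exists_{n+1}$ or $\forall_{n+1}$ formula that satisfies the premises of induction, and let $A$ be a list. By Lemma~\ref{lem:delta}, the statement that $\varphi$ holds for the suffix of $A$ of length $j$ is $\Sigma_n$ or $\Pi_n$. Induction on $j$ in $N$, up to the length of $A$, gives $\varphi(A)$. Thus (i) and (ii) hold.
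\end{proof}

For an arithmetical sentence $\alpha$, let $\alpha^*$ say that, for all distinct elements $a$ and $b$, the sentence $\alpha$ holds in the tallies with the operations defined above. A model is \emph{non-standard} if it has a list that is not a finite product of elements.

\begin{corollary}\label{cor:high}
Let $T$ be a base theory and $n\geq1$.
\begin{enumerate}
\item The theories $T+\IND{\exists_{n+1}}$ and $T+\IND{\forall_{n+1}}$ are equivalent, and are finitely axiomatizable over $T$.
\item $T+\IND{\exists_{n+1}}\vdash\alpha^*$ if and only if $I\Sigma_n\vdash\alpha$.
\item Some $\forall_2$ sentence is provable in $T+\IND{\exists_{n+2}}$ but not in $T+\IND{\exists_{n+1}}$.
\item $T+\IND{\exists_2}$ has no computable non-standard model.
\end{enumerate}
\end{corollary}

\begin{proof}
The two theories in (i) have the same countable models. Let $\Theta$ be the conjunction of $B$ and the sentence asserting, for all $a\neq b$, the conclusions of Lemmas~\ref{lem:functions} and~\ref{lem:codes}. Here we express $N\models I\Sigma_n$ by a finite axiomatization. Then $T+\IND{\exists_{n+1}}\vdash\Theta$. The proof of Proposition~\ref{prop:iso} uses only $\Theta$. So every countable model of $T+\Theta$ satisfies condition (iii) of Theorem~\ref{thm:high}, and hence $\IND{\exists_{n+1}}$.

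One direction of (ii) is Lemma~\ref{lem:functions}. For the other, let $N$ be a countable model of $I\Sigma_n+\neg\alpha$, and choose $\kappa\in\Nat\cup\{\infty\}$ with $\List(N,\kappa)\models T$. The map $u\mapsto a^u$ identifies $N$ with the tallies and preserves $0$, $1$, $+$ and $\leq$. The product of tallies is $\Sigma_1$-definable by Lemma~\ref{lem:delta} and satisfies the recursion equations. So it is the product of $N$, and $\alpha^*$ fails.

For (iii), let $\alpha$ be the consistency statement of $I\Sigma_n$. Bounded formulas define $\Delta$ relations, so $\alpha^*$ is equivalent to a $\forall_2$ sentence in $T+\IND{\exists_2}$. Now apply (ii).

For (iv), the tallies of a computable model form a computable set with a computable addition. So $N$ is standard by Tennenbaum's theorem, and all lists of $\List(N,\kappa)$ are finite.
\end{proof}

\section{Induction without quantifier alternation}\label{sec:low}

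By Lemma~\ref{lem:mirror}, $\exists_n$ and $\forall_n$ induction are mirror images of each other over $B$. For $n\geq2$ they coincide, because their countable models allow lists to be reversed. We now show that for $n=1$ the direction matters. The following lemma expresses what each of the two schemata provides. We order the suffixes of a list by the suffix relation.

\begin{lemma}\label{lem:extremal}
Let $M\models B$, and let $\mathcal{S}$ be a non-empty set of suffixes of a list $A$ that is $\exists_1$-definable with parameters. If $M\models\IND{\forall_1}$, then $\mathcal{S}$ has a least member. If $M\models\IND{\exists_1}$, then $\mathcal{S}$ has a greatest member.
\end{lemma}

\begin{proof}
If there is no least member, then the universal formula ``no suffix of $X$ lies in $\mathcal{S}$'' satisfies the premises of induction and fails at $A$. If there is no greatest member, then the same holds for the existential formula ``$X$ is not a suffix of $A$, or $X$ is a suffix of a member of $\mathcal{S}$''.
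\end{proof}

Together, the two schemata give induction for all formulas without quantifier alternation.

\begin{proposition}\label{prop:boolean}
$T_1+\IND{\exists_1}+\IND{\forall_1}$ proves induction for all Boolean combinations of $\exists_1$ formulas.
\end{proposition}

\begin{proof}
Let $\psi$ be a Boolean combination of $\exists_1$ formulas $\varphi_1,\dots,\varphi_r$. Suppose that, in some model, $\psi$ satisfies the premises of induction and fails at $A$. Call $\{i\mid\varphi_i(X)\}$ the \emph{type} of $X$. Among the intervals $[X,Y]$ of suffixes of $A$ such that $X$ is a suffix of $Y$, $\psi(X)$ holds and $\psi(Y)$ fails, choose one that realizes the fewest types. Let $\tau$ be maximal under inclusion among these types. The members of the interval of type $\tau$ form an $\exists_1$-definable set.

If $\psi$ holds on this set, replace $X$ by the immediate successor of its greatest member. Otherwise replace $Y$ by the immediate predecessor of its least member. By the induction step, the new interval still begins with a list that satisfies $\psi$ and ends with one that does not. It omits $\tau$, which is a contradiction.
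\end{proof}

Lemma~\ref{lem:extremal} also shows that $B+\IND{\exists_1}$ proves the existence of first occurrences:
\begin{equation}\tag{First}\label{eq:first}
V\sqsubseteq X\to\exists U\,\bigl(UV\preceq X\wedge\forall U'\,(U'V\preceq X\to U\preceq U')\bigr).
\end{equation}
Likewise, $B+\IND{\forall_1}$ proves the mirror image (Last) of this formula.

For the rest of the section, let $\Sigma$ be a finite or countably infinite alphabet with distinct letters $a$ and $b$. Let $\True$ be the set of $\forall_2$ sentences that are true in $\Sigma^*$. It implies $B$. It also decides, for every $k$, whether there are at least $k$ elements, and so implies every base theory that holds in $\Sigma^*$.

\begin{theorem}\label{thm:low}
Let $T_\exists:=\True+\IND{\exists_1}$ and $T_\forall:=\True+\IND{\forall_1}$.
\begin{enumerate}
\item $T_\forall$ does not prove \textup{(First)}, and $T_\exists$ does not prove \textup{(Last)}.
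\item $T_\exists+T_\forall$ is finitely axiomatizable neither over $T_\forall$ nor over $T_\exists$.
\item $T_\exists+T_\forall$ has a computable non-standard model.
\end{enumerate}
\end{theorem}

As in \cite{HV}, we adjoin non-periodic infinite lists to the finite ones. Lists indexed by ordinals will not do, since our models must satisfy (B3). We use instead a list
\[
G_0=L_0L_1L_2\cdots\quad\cdots R_2R_1R_0
\]
with a gap in the middle. To verify induction we have to carry a formula across the gap. If every finite configuration of the left half reappears in the right half, then existential formulas can be carried from left to right, and this yields $\forall_1$ induction. Additional configurations in the right half will refute $\exists_1$ induction.

The construction has two parameters, $d\in\Nat$ and $z\in\{\eps,bb\}$. For every \emph{index} $i\geq d+2$ there are two \emph{blocks}:
\[
\text{the \emph{plain} block }\ b\,a^{i!}\,b\qquad\text{and the \emph{marked} block }\ b\,a^{i!+d}\,z\,b.
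\]
We keep track of the marking even if these words coincide. The run length of a block is at least $2$, and a larger index gives a larger run length regardless of the markings. A \emph{pattern} is a non-empty finite sequence of blocks with pairwise distinct indices, which we also read as a word. Two patterns are \emph{similar} if they have the same number of blocks, the same relative order of indices, and marked blocks at the same places.

There are countably many similarity classes. So we can choose a computable sequence of patterns $L_0,R_0,L_1,R_1,\dots$ such that:
\begin{itemize}
\item the indices in each of these patterns are smaller than those in all later ones;
\item each $L_\ell$ consists of plain blocks, and every pattern of plain blocks is similar to infinitely many $L_\ell$;
\item every pattern is similar to infinitely many $R_\ell$.
\end{itemize}
We say that the indices and run lengths of $L_\ell$ and $R_\ell$ belong to \emph{stage} $\ell$.

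\begin{definition}
Let $F_\ell$ be the free monoid on $\Sigma$ and one further generator $G_\ell$. We embed $F_\ell$ into $F_{\ell+1}$ by fixing $\Sigma$ and putting
\[
G_\ell=L_\ell\,G_{\ell+1}\,R_\ell.
\]
The structure $M_{d,z}$ has the set of elements $\Sigma$ and the monoid of lists $\bigcup_\ell F_\ell$, with $\Nil=\eps$ and $\Cons(x,X)=xX$.
\end{definition}

For $\ell\leq m$ we write $L_{\ell,m}:=L_\ell\cdots L_{m-1}$ and $R_{\ell,m}:=R_{m-1}\cdots R_\ell$. Thus $G_\ell=L_{\ell,m}G_mR_{\ell,m}$.

\begin{lemma}
$M_{d,z}\models B$.
\end{lemma}

\begin{proof}
The axioms of $T_1$, (B1) and (B2) are universal and hold in each $F_\ell$. Axiom (B3) holds because $L_\ell$ and $R_\ell$ are non-empty.

For (B4), let $X,Y\in F_\ell$ be such that neither is a prefix of the other in $M_{d,z}$. After cancelling their longest common prefix in $F_\ell$, we may assume that they begin with different generators. If both generators lie in $\Sigma$, we are done. So suppose that $X$ begins with $G_\ell$. Then every finite prefix of the infinite word $\lambda:=L_\ell L_{\ell+1}\cdots$ is a prefix of $X$. If $Y\in\Sigma^*$, then $Y$ is not a prefix of $\lambda$. Otherwise $Y$ begins with $wG_\ell$ for a non-empty $w\in\Sigma^*$, and $w\lambda\neq\lambda$ because $\lambda$ is not periodic. In both cases $X$ and $Y$ have different letters at some finite position. The proof of (B5) is symmetric.
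\end{proof}

The next lemma carries existential formulas across the gap. Its third part moves a solution from the standard structure into $M_{d,z}$. Free variables of sort $\mathsf{i}$ keep their values throughout, and we omit them.

\begin{lemma}\label{lem:move}
For every $\exists_1$ formula $\varphi(X,\vec Z)$ there is a number $D\geq1$, independent of $d$ and $z$, with the following property. For all $\ell$ and all $\vec Z$ in $F_\ell$ there is an $m>\ell$ such that:
\begin{enumerate}
\item If $M_{d,z}\models\varphi(G_mR_{\ell,m},\vec Z)$, then $M_{d,z}\models\varphi(X,\vec Z)$ for some $X\in\Sigma^*$.
\item If $z=\eps$, $D$ divides $d$, and $M_{d,z}\models\varphi(R_{\ell,m},\vec Z)$, then $M_{d,z}\models\varphi(X,\vec Z)$ for some $X$ with $G_\ell\in\Sigma^*X$.
\item Let $\vec Z^\circ$ result from $\vec Z$ by substituting $L_{\ell,m+1}R_{\ell,m+1}$ for $G_\ell$. If $X$ does not occur in $\varphi$ and $\Sigma^*\models\varphi(\vec Z^\circ)$, then $M_{d,z}\models\varphi(\vec Z)$.
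\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\varphi$ is a disjunction of basic formulas, each with at most $r$ equations that contain a product. Put $q:=3r$.

\emph{Choice of $D$.} Consider the formulas $\chi(\vec u,\vec v)=\exists\vec w\,\Lambda(\vec u,\vec v,\vec w)$ over $\Nat$, where $\Lambda$ is a conjunction of equations $x+x'=x''$ in at most $q$ variables altogether. Up to renaming there are finitely many. By quantifier elimination for Presburger arithmetic, each is equivalent to a Boolean combination of linear inequalities and of linear congruences modulo a common number $D$. This has the following consequence.
\begin{quote}
$(\ast)$ For every $t$ there is a number $h(t)$ with this property. Let the entries of $\vec u$ be at most $t$, and let $\vec v$ be the run lengths of blocks with distinct indices $\geq h(t)$. Then the truth of $\chi(\vec u,\vec v)$ depends only on $\chi$, on $\vec u$, on the order of the indices, and on the markings. If $D$ divides $d$, it does not depend on the markings.
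\end{quote}
Indeed, the ratio between run lengths at different indices tends to infinity with the indices. So a linear inequality that involves some $v_i$ is decided by the sign of the coefficient of the largest such $v_i$. Moreover, for indices $\geq D$ the run length is congruent to $0$ or to $d$ modulo $D$, according to the marking.

\emph{Choice of $m$.} We choose $\ell<\ell_0<\dots<\ell_{q+1}$, writing $t_j$ for the greatest run length of a stage below $\ell_j$. Take $\ell_0$ so large that $t_0$ bounds the runs of $\vec Z$, read as words in $F_\ell$. Take $\ell_{j+1}$ so large that all indices of stages $\geq\ell_{j+1}$ are at least $h(t_j)$. Put $m:=\ell_{q+1}$.

\emph{Unconstrained stages.} Assume the hypothesis of (i), (ii) or (iii). Fix a true basic disjunct of $\varphi$, and witnesses for it that lie in some $F_p$ with $p>m$. In case (iii) take witnesses in $\Sigma^*$ and $p:=m+1$. Let $C$ be the set of numbers in the seams of the products in this disjunct, computed in $F_p$. Since $|C|\leq q$, there is a $j\leq q$ such that $C$ contains no run length of a stage in $[\ell_j,\ell_{j+1})$. Put $s:=\ell_j$, $s':=\ell_{j+1}$ and $t:=t_j$.

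Consider the pattern $\pi:=L_{s',p}R_{s',p}$. We choose a copy $\pi'$ of it that lies on one side of the gap, and write
\[
G_{s'}=A\,\pi'A'.
\]
In cases (i) and (iii), choose $\nu\geq s'$ such that $\pi':=R_\nu$ is similar to $\pi$. Then $A=L_{s',\nu+1}G_{\nu+1}$ and $A'=R_{s',\nu}$, so $A'\in\Sigma^*$. In case (ii), choose $\nu\geq s'$ such that $\pi':=L_\nu$ is similar to the pattern obtained from $\pi$ by making all blocks plain. Then $A=L_{s',\nu}$ and $A'=G_{\nu+1}R_{s',\nu+1}$, so $A\in\Sigma^*$.

\emph{The substitution.} We define a map $f$ from the positive integers to the lists of $M_{d,z}$.
\begin{enumerate}[label=(\alph*)]
\item If $n$ is the run length of a block of $\pi$, and $n'$ is that of the corresponding block of $\pi'$, then $f(n):=a^{n'}$.
\item Let $\vec u$ list the members of $C$ that are at most $t$, let $\vec v$ list those that fall under (a), and let $\vec w$ list the rest. The seams give a true conjunction $\Lambda(\vec u,\vec v,\vec w)$ of equations $x+x'=x''$. By $(\ast)$, there are natural numbers $\vec w'$ with $\Lambda(\vec u,\vec v',\vec w')$. Put $f(w_i):=a^{w_i'}$.
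\item Let $n_1$ be the last run length of $L_{s,s'}$ and $n_2$ the first run length of $R_{s,s'}$. The list $bA$ ends with $b$, and $A'b$ begins with $b$. So we can define $f(n_1)$ and $f(n_2)$ by
\[
f(n_1)\,b=a^{n_1}bA,\qquad b\,f(n_2)=A'b\,a^{n_2}.
\]
\item For all other $n$, put $f(n):=a^n$.
\end{enumerate}
These cases are disjoint. Case (d) includes all $n\leq t$, and all run lengths of stages in $[s,s')$ other than $n_1$ and $n_2$.

Let $\hat f$ be the resulting map on $F_p$ that fixes the letters in $\Sigma\setminus\{a\}$ and erases $G_p$. By (b) and Lemma~\ref{lem:seam}, it preserves the product equations of our disjunct. It also fixes $\eps$ and all one-element lists, since $f(1)=a$. Hence $\varphi$ holds in $M_{d,z}$ for the images of its arguments.

It remains to compute these images. All blocks begin and end with $b$, so $\hat f$ acts on each block separately. We obtain
\[
\hat f(L_{\ell,s'})=L_{\ell,s'}A,\qquad \hat f(G_{s'})=\hat f(\pi)=\pi',\qquad \hat f(R_{\ell,s'})=A'R_{\ell,s'},
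\]
where in case (ii) the middle equation uses $z=\eps$. Therefore
\[
\hat f(G_\ell)=\hat f(L_{\ell,p}R_{\ell,p})=L_{\ell,s'}\,A\,\pi'A'\,R_{\ell,s'}=G_\ell.
\]
The runs of $\vec Z$ outside the occurrences of $G_\ell$ have length at most $t$. So $\hat f(\vec Z)=\vec Z$, and in case (iii) also $\hat f(\vec Z^\circ)=\vec Z$. This proves (iii).

In cases (i) and (ii), the first argument of $\varphi$ is mapped to $X:=\rho A'R_{\ell,s'}$ for a suffix $\rho$ of $\pi'$, because $m\geq s'$. In case (i) we have $A'\in\Sigma^*$, and hence $X\in\Sigma^*$. In case (ii) we have $A\in\Sigma^*$, and hence $G_\ell\in\Sigma^*X$.
\end{proof}

\begin{proposition}\label{prop:models}
We have $M_{d,z}\models T_\forall$. Moreover, for every $\exists_1$ formula $\psi$ there is a number $D_\psi\geq1$ such that $M_{d,\eps}$ satisfies induction for $\psi$ whenever $D_\psi$ divides $d$.
\end{proposition}

\begin{proof}
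Lemma~\ref{lem:move}(iii) shows that $M_{d,z}\models\True$.

Let $\psi$ satisfy the premises of induction. Every list is, for all large $\ell$, a product of letters and copies of $G_\ell$. So it suffices to show that $\psi(Y)$ implies $\psi(G_\ell Y)$ whenever $Y$ and the parameters of $\psi$ lie in $F_\ell$. Suppose that $\psi(Y)$ and $\neg\psi(G_\ell Y)$. By the induction step,
\[
\psi(XY)\ \text{ if }X\in\Sigma^*,\qquad\qquad\neg\psi(XY)\ \text{ if }G_\ell\in\Sigma^*X.
\]
If $\psi$ is universal, this contradicts Lemma~\ref{lem:move}(i) for the formula $\neg\psi(XY)$. If $\psi$ is existential, let $D_\psi$ be the number that the lemma provides for the formula $\psi(XY)$. When $z=\eps$ and $D_\psi$ divides $d$, we obtain a contradiction to Lemma~\ref{lem:move}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Since $\Sigma^*$ is isomorphic to its mirror image, Lemma~\ref{lem:mirror}(iii) shows that mirroring exchanges the models of $T_\forall$ and those of $T_\exists$. So in (i) and (ii) it suffices to prove the first claim.

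Consider a factorization $G_0=UX$ in $M_{d,z}$, and choose $p$ with $U,X\in F_p$. Since $G_0=L_{0,p}G_pR_{0,p}$, exactly one of $U$ and $X$ lies in $\Sigma^*$. If $U\in\Sigma^*$, then $U$ is a prefix of a product of plain blocks. If $X\in\Sigma^*$, then $U$ contains $G_p$, and hence a marked block.

For (i), take $M_{0,bb}$. The word $bbb$ occurs in every marked block, and in no product of plain blocks. So $bbb\sqsubseteq G_0$. If $U\,bbb\preceq G_0$, then $U\notin\Sigma^*$, and therefore $bbb\sqsubseteq U$. Thus there is no first occurrence of $bbb$ in $G_0$.

For (ii), suppose that $T_\exists+T_\forall$ is finitely axiomatizable over $T_\forall$. By compactness, induction for finitely many $\exists_1$ formulas $\psi$ suffices. Let $d\geq1$ be a common multiple of the numbers $D_\psi$. By Proposition~\ref{prop:models}, $M_{d,\eps}$ then satisfies $\IND{\exists_1}$. Consider the existential formula
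\[
\theta(U):=\exists Y\,\bigl(Ya=aY\wedge b\,Y^{d+1}a^d\,b\sqsubseteq U\bigr).
\]
It says that $U$ has a factor $ba^nb$ with $n\equiv d\pmod{d+1}$. Since $d+1$ divides $i!$ for every index $i$, marked blocks have this form, and products of plain blocks have no such factor. So for $G_0=UX$, the formula $\theta(U)$ holds if and only if $X\in\Sigma^*$. Consequently the existential formula
\[
\text{$X$ is not a suffix of $G_0$, or $\exists U\,(G_0=UX\wedge\theta(U))$}
\]
satisfies the premises of induction and fails at $G_0$. This is a contradiction.

For (iii), every $D_\psi$ divides $0$, so $M_{0,\eps}\models T_\exists+T_\forall$. This structure is computable, because lists can be multiplied and compared by expanding them in a common $F_\ell$.
\end{proof}

Theorem~\ref{thm:low}(iii) and Corollary~\ref{cor:high}(iv) place the boundary for computable non-standard models between the first and the second level. In arithmetic it lies lower: open induction has such a model \cite{She}, but bounded existential induction does not \cite{Wi}.

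It remains to consider finite axiomatizability at the quantifier-free level. Here we can use lists indexed by ordinals and the analysis of equations from \cite[Section 4]{HV}.

\begin{proposition}\label{prop:open}
For no base theory $T$ is $T+\IND{\Open}$ finitely axiomatizable over $T$.
\end{proposition}

\begin{proof}
Choose $\Sigma$ with $\Sigma^*\models T$, let $p\geq2$, and put $\lambda:=(a^{p-1}b)^\omega$. The monoid of ordinal-indexed sequences generated by $\Sigma$ and $\lambda$ gives a model $K_p$ of $T$. It satisfies $\lambda=a^{p-1}b\lambda$, so it violates the acyclicity formulas, which follow from $\IND{\Open}$ by \cite[Section 3]{HV}. By compactness, it suffices to show that $K_p$ satisfies induction for every quantifier-free formula $\psi(X)$ with fewer than $p$ list equations.

Consider an equation in $X$, with parameters, that is neither always true nor always false. Concatenation of ordinal-indexed sequences cancels on the left. So, up to exchanging its sides, the equation reduces to $C=X\cdots$, or to $X\cdots=CX\cdots$ with $C\neq\eps$, for some fixed sequence $C$. In the first case every solution is a prefix of $C$. In the second case, the letter of a solution at a finite position $i$ is that of $C$ if $i<|C|$, and otherwise repeats its own letter at position $i-|C|$. In both cases all solutions of length at least $p$ have the same first $p$ letters.

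The word $a^{p-1}b$ has $p$ distinct rotations. So one of them, say $u$, is not a prefix of any solution of such an equation in $\psi$. Then $\psi$ has the same truth value on all lists that begin with $u$. If $\psi$ satisfies the premises of induction, then it holds for all finite lists, including $u$, and hence for all lists that begin with $u$. Every infinite list of $K_p$ is obtained from one of these by prefixing finitely many elements. So $\psi$ holds for all lists.
\end{proof}

We have now established the diagram of the introduction.

\begin{corollary}
Over every base theory, $\IND{\exists_1}$ and $\IND{\forall_1}$ are incomparable, and both are strictly stronger than $\IND{\Open}$. Their union is equivalent to induction for Boolean combinations of $\exists_1$ formulas, and is strictly weaker than $\IND{\exists_2}$. For $n\geq2$, the schemata $\IND{\exists_n}$ and $\IND{\forall_n}$ are equivalent and strictly weaker than $\IND{\exists_{n+1}}$. Each of $\IND{\exists_n}$ and $\IND{\forall_n}$ is finitely axiomatizable over the base theory if and only if $n\geq2$.
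\end{corollary}

\begin{proof}
Choose $\Sigma$ such that the base theory holds in $\Sigma^*$. By Theorem~\ref{thm:low}(ii), neither schema of the first level implies the other, and neither they nor their union are finitely axiomatizable over the base theory. The remaining claims follow from Propositions~\ref{prop:boolean} and~\ref{prop:open} and Corollary~\ref{cor:high}.
\end{proof}

\section{Conclusion}

For lists with concatenation over at least two elements, the induction hierarchy divides at the first quantifier alternation. From there on it is the hierarchy of the theories $I\Sigma_n$, shifted by one level. Independence results for fragments of arithmetic therefore transfer to lists, and no fixed number of alternations in the induction formulas suffices for all $\forall_2$ goals that full induction proves.

Below the first alternation, lists behave differently from numbers. Existential and universal induction find first and last occurrences, respectively, and no supply of true $\forall_2$ lemmas lets one of them replace the other. A prover that supports both gains, in principle, induction for all Boolean combinations of existential formulas.

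Two questions seem natural as next steps. First, we have allowed parameters throughout, whereas some methods correspond to parameter-free induction rules \cite{HV22}. Our unprovability results also apply to these weaker principles, but the proof of Theorem~\ref{thm:high} uses parameters. Second, the shift by one level depends on the decidability of word equations. Satisfiability of word equations with length constraints has recently been shown to be undecidable; see \cite{MS} and the work of Li and of Gambhir discussed there. So the analogue of Lemma~\ref{lem:delta} fails when a length function is added. We do not know whether $\exists_1$ or $\forall_1$ induction then already has the strength of $I\Sigma_1$.

\begin{thebibliography}{99}

\bibitem{CFM} J.~Corcoran, W.~Frank, and M.~Maloney. String theory. \emph{Journal of Symbolic Logic} 39, 1974.

\bibitem{Cr} S.~Cruanes. Superposition with structural induction. In \emph{Frontiers of Combining Systems (FroCoS)}, 2017.

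\bibitem{DGHMN} J.~Day, V.~Ganesh, P.~He, F.~Manea, and D.~Nowotka. The satisfiability of extended word equations: the boundary between decidability and undecidability. arXiv:1802.00523, 2018.

\bibitem{Du} V.~G. Durnev. Undecidability of the positive $\forall\exists^3$-theory of a free semigroup. \emph{Siberian Mathematical Journal} 36, 1995.

\bibitem{Ga} M.~Ganea. Arithmetic on semigroups. \emph{Journal of Symbolic Logic} 74, 2009.

\bibitem{HP} P.~H\'ajek and P.~Pudl\'ak. \emph{Metamathematics of First-Order Arithmetic}. Springer, 1993.

\bibitem{HV22} S.~Hetzl and J.~Vierling. Unprovability results for clause set cycles. \emph{Theoretical Computer Science} 935, 2022.

\bibitem{HV23} S.~Hetzl and J.~Vierling. Induction and Skolemization in saturation theorem proving. \emph{Annals of Pure and Applied Logic} 174, 2023.

\bibitem{HV} S.~Hetzl and J.~Vierling. Quantifier-free induction for lists. arXiv:2305.08682, 2023.

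\bibitem{HW} S.~Hetzl and J.~Weiser. Subsystems of open induction. arXiv:2509.05653, 2025.

\bibitem{Je} A.~Je\.{z}. Recompression: a simple and powerful technique for word equations. \emph{Journal of the ACM} 63, 2016.

\bibitem{KMP} J.~Karhum\"aki, F.~Mignosi, and W.~Plandowski. The expressibility of languages and relations by word equations. \emph{Journal of the ACM} 47, 2000.

\bibitem{KP} A.~Kersani and N.~Peltier. Combining superposition and induction: a practical realization. In \emph{Frontiers of Combining Systems (FroCoS)}, 2013.

\bibitem{KL} O.~Kharlampovich and L.~L\'opez. Bi-interpretability of some monoids with the arithmetic and applications. \emph{Semigroup Forum} 99, 2019.

\bibitem{KoP} A.~Ko\'scielski and L.~Pacholski. Complexity of Makanin's algorithm. \emph{Journal of the ACM} 43, 1996.

\bibitem{Ma} G.~S. Makanin. The problem of solvability of equations in a free semigroup. \emph{Matematicheskii Sbornik} 103, 1977.

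\bibitem{MS} A.~Mansutti and M.~Starchak. Undecidability of word equations with length constraints via a ternary Euclidean algorithm. arXiv:2612.41401.

\bibitem{Mc} K.~McAloon. On the complexity of models of arithmetic. \emph{Journal of Symbolic Logic} 47, 1982.

\bibitem{PK} J.~B. Paris and L.~A.~S. Kirby. $\Sigma_n$-collection schemas in arithmetic. In \emph{Logic Colloquium '77}. North-Holland, 1978.

\bibitem{Qu} W.~V. Quine. Concatenation as a basis for arithmetic. \emph{Journal of Symbolic Logic} 11, 1946.

\bibitem{She} J.~C. Shepherdson. A non-standard model for a free variable fragment of number theory. \emph{Bulletin de l'Acad\'emie Polonaise des Sciences} 12, 1964.

\bibitem{Sho} J.~R. Shoenfield. Open sentences and the induction axiom. \emph{Journal of Symbolic Logic} 23, 1958.

\bibitem{Sv} V.~\v{S}vejdar. On interpretability in the theory of concatenation. \emph{Notre Dame Journal of Formal Logic} 50, 2009.

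\bibitem{Wi} G.~Wilmers. Bounded existential induction. \emph{Journal of Symbolic Logic} 50, 1985.

\end{thebibliography}

\end{document}
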